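# On the Fraction of the RLT Gap Closed by the SDP-RLT Relaxation of Quadratic Programs with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Yıldırım described the box-constrained quadratic programs whose RLT relaxation, or whose SDP-RLT relaxation, is exact. We prove an inequality between the two relaxations that holds for every instance, exact or not. With $n$ variables, the semidefinite constraint closes at least a fraction $(1-o(1))\pi^2/(4n)$ of the RLT gap, and the constant $\pi^2/4$ is best possible. For objectives symmetric about the center of the box, the worst-case fraction is exactly $n\sin^2(\pi/2n)$ for every $n$. A further bound, valid for all instances in every dimension, shows that the RLT relaxation is exact if and only if the two relaxations have the same value.

**Keywords:** box-constrained quadratic programming, reformulation-linearization technique, semidefinite relaxation, randomized rounding

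**AMS Subject Classification:** 90C20, 90C22, 90C26

## 1 Introduction

Given a symmetric $n\times n$ matrix $Q$ and a vector $c\in\mathbb R^n$, consider the NP-hard problem
$$\text{(BoxQP)}\qquad \ell^*=\min\{q(x):0\le x\le e\},\qquad q(x)=\tfrac12x^TQx+c^Tx,$$
where $e$ is the all-ones vector.

### 1.1 The Two Relaxations

Replacing $xx^T$ by a symmetric matrix $X$ gives the linear objective $\frac12\langle Q,X\rangle+c^Tx$. The RLT bound $\ell_R^*$ is its minimum over
$$\mathcal F_R=\{(x,X):0\le x\le e,\ \ \max\{x_i+x_j-1,0\}\le X_{ij}\le\min\{x_i,x_j\}\ \ (i\le j)\}.$$
The SDP-RLT bound $\ell_{RS}^*$ is its minimum over
$$\mathcal F_{RS}=\{(x,X)\in\mathcal F_R:X-xx^T\succeq0\}.$$
Thus $\ell_R^*\le\ell_{RS}^*\le\ell^*$. A relaxation is *exact* if its value is $\ell^*$.

### 1.2 Motivation and Contributions

Qiu and Yıldırım [18] characterize the exactness of each relaxation by the existence of a point of the box together with complementary multipliers. These descriptions treat the two relaxations separately and give no estimate when exactness fails. In particular, they do not decide whether $\ell_R^*=\ell_{RS}^*<\ell^*$ can occur. This is the class $\mathcal E_3$ in Section 6.2 of the arXiv version of [18].

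Let $\gamma_n$ be the largest $\gamma\in[0,1]$ such that
$$\ell_{RS}^*-\ell_R^*\ \ge\ \gamma\,(\ell^*-\ell_R^*)$$
for all instances with $n$ variables. Define $\gamma_n^{\rm sym}$ in the same way for *symmetric* instances, meaning those with $q(x)=q(e-x)$, or equivalently $c=-\frac12Qe$. These include all weighted maximum cut problems.

**Theorem 1.1.**

1. For every $n$, $\ \dfrac1{\max\{n,4\}}\le\gamma_n\le n\sin^2\dfrac{\pi}{2n}$.
2. For every $n$, $\ \gamma_n^{\rm sym}=n\sin^2\dfrac{\pi}{2n}$.
3. As $n\to\infty$, $\ \gamma_n=\dfrac{\pi^2}{4n}\Big(1-O\big(\sqrt{(\ln n)/n}\,\big)\Big)$.

It follows that $\mathcal E_3$ is empty: the instances with an exact RLT relaxation are described by the single equation $\ell_R^*=\ell_{RS}^*$. The theorem is the quantitative form of this description, with an asymptotically optimal constant.

Section 2 turns an RLT certificate into a weighted directed graph, and Section 3 studies minimal graphs of this kind. Section 4 analyzes two rounding procedures. The lower bounds in Theorem 1.1 are proved in Sections 5 and 6. Section 7 gives the matching example, and Section 8 states what remains open.

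### 1.3 Literature Review

Anstreicher [2] compared the two relaxations by volume and by computation. Anstreicher and Burer [3] proved that SDP-RLT is always exact for $n\le2$. Recent exactness results and counterexamples concern submodular instances [7, 20] and sparse instances [14]. Boland et al. [6] compare the McCormick relaxation of a bilinear function with its convex hull.

Apart from [18], the closest work is that of Watanabe et al. [19]. For bilinear terms indexed by a graph, they show that the two feasible regions coincide exactly when the graph is a forest. That result supplies some objective on which the bounds differ. Theorem 1.1 shows that they differ on every objective with an inexact RLT relaxation, and by how much.

The proofs draw on several earlier ideas.

- The certificate in Section 2 and its link with 2-satisfiability come from roof duality [13].
- Lemma 3.2 adapts Hajnal's intersection argument for critical graphs [12]. See [16] for a weighted stable set version and [1] for minimally unsatisfiable 2-CNF formulas.
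- Hyperplane rounding is due to [10]. Gaussian threshold rounding appears in [8, 15], and rounding by complex Gaussian phases in [11].
- Cycles are classical examples for the maximum cut relaxation [9] and for chained Bell inequalities [4].

The upper bound in Theorem 1.1 is therefore a known computation. The contribution here is the lower bounds.

### 1.4 Notation

We write $t_+=\max\{t,0\}$ and use $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The elements of $\mathbb A=\{\pm1,\dots,\pm n\}$ are *literals*. A vector $z\in\mathbb R^{\mathbb A}$ is *odd* if $z_{-a}=-z_a$.

For $S\subseteq\mathbb A$, put $S^*=\mathbb A\setminus(-S)$. The set $S$ is *consistent* if $S\subseteq S^*$ and *complete* if $S=S^*$. A complete set contains exactly one of $i,-i$ for each $i$, so it represents a vertex of the box.

## 2 Optimality Certificates for the RLT Relaxation

In this section, we express both gaps in terms of an optimal dual solution of the RLT relaxation. Use the centered coordinates
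$$y=2x-e,\qquad Y=4X-2xe^T-2ex^T+ee^T,$$
extended to literals by $y_{-a}=-y_a$ and $Y_{-a,b}=Y_{a,-b}=-Y_{ab}$. Put
$$s_{ab}(y,Y)=\tfrac14(1+y_a-y_b-Y_{ab}).$$
Then $s_{ab}=s_{-b,-a}$, and
$$s_{ij}=x_i-X_{ij},\qquad s_{i,-j}=X_{ij},\qquad s_{-i,j}=1-x_i-x_j+X_{ij}.$$
Hence $\mathcal F_R$ is defined by $s\ge0$, and $\mathcal F_{RS}$ by the further condition $Y\succeq yy^T$.

A *weight* is a nonnegative array $w\in\mathbb R^{\mathbb A\times\mathbb A}$ with $w_{ab}=w_{-b,-a}$. Define
$$\kappa(S)=\sum_{a\in S,\ b\notin S}w_{ab},\qquad \tau(w)=\min\{\kappa(S):S\text{ complete}\}.$$
The cut function $\kappa$ is submodular and satisfies $\kappa(S^*)=\kappa(S)$. Complete sets attaining $\tau(w)$ are called *optimal*. At the vertex represented by a complete set $S$, we have $\langle w,s(y,yy^T)\rangle=\kappa(S)$.

**Lemma 2.1.** For every instance there is a weight $w$ such that, identically,
$$\tfrac12\langle Q,X\rangle+c^Tx-\ell_R^*=\langle w,s(y,Y)\rangle.$$
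If $\sigma$ is the value of $s$ at an optimal SDP-RLT solution, then
$$\ell_{RS}^*-\ell_R^*=\langle w,\sigma\rangle,\qquad \ell^*-\ell_R^*\le\tau(w).$$

*Proof.* Linear programming duality gives the identity with $w\ge0$, and we may average $w_{ab}$ with $w_{-b,-a}$. Evaluate the identity at the SDP-RLT solution and at the vertices. ∎

It therefore suffices to compare $\tau(w)$ with $\langle w,\sigma\rangle$. A *rounding* is a random complete set $S$. Its probabilities $P_{ab}=\Pr[a\in S,\ b\notin S]$ form a weight, and
$$\tau(w)\le\mathbb E\,\kappa(S)=\langle w,P\rangle.\tag{1}$$

## 3 Properties of Critical Weights

In this section, we show how additive errors in a rounding can be absorbed. A weight is *critical* if, whenever $w_{ab}>0$, some optimal set contains $a$ but not $b$. In particular, a critical weight has $w_{aa}=0$. Write $D_a=\sum_bw_{ab}$.

### 3.1 A Degree Bound

**Lemma 3.1.** For every weight $w$ there is a critical weight $w'\le w$ with $\tau(w')=\tau(w)$.

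*Proof.* By compactness, choose a weight $w'\le w$ with $\tau(w')=\tau(w)$ and least total sum. Suppose $w'_{ab}>0$ and no optimal set for $w'$ contains $a$ but not $b$. Then $w'_{ab}=w'_{-b,-a}$ can be decreased slightly without changing $\tau$, a contradiction. ∎

**Lemma 3.2.** If $w$ is critical, then $\kappa(S)\ge D_a$ for every consistent set $S$ and every $a\in S$. Consequently,
$$\sum_{a,b}w_{ab}\le2n\,\tau(w).\tag{2}$$

*Proof.* Let $S$ be consistent and $T$ optimal. The set $T'=(S\cup T)\cap S^*$ is complete, and $(S\cup T)\cup S^*=(S\cap T)^*$. Two applications of submodularity give
$$2\kappa(S)+\kappa(T)\ge\kappa(S\cap T)+\kappa(S\cup T)+\kappa(S^*)\ge2\kappa(S\cap T)+\kappa(T').$$
Since $\kappa(T')\ge\kappa(T)$, we obtain $\kappa(S\cap T)\le\kappa(S)$.

For each $b$ with $w_{ab}>0$, intersect $S$ in turn with an optimal set containing $a$ but not $b$. The cut value never increases, and its final value is at least $D_a$.

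If $D_a>0$, some optimal set contains $a$, so $D_a\le\tau(w)$. Summing over $a$ proves (2). ∎

**Corollary 3.1.** Let $w$ be a weight, let $\sigma\ge0$, and let $N,\delta\ge0$. Suppose a rounding satisfies $P_{ab}\le N\sigma_{ab}+\delta$ whenever $w_{ab}>0$. Then
$$N\langle w,\sigma\rangle\ge(1-2n\delta)\,\tau(w).$$

*Proof.* Apply (1) and (2) to the weight $w'$ of Lemma 3.1. ∎

### 3.2 A Bound in Terms of Path Lengths

The next result replaces the termwise condition of Corollary 3.1 by a condition on paths.

**Proposition 3.1.** Let $w$ be critical. Let $r$ be a weight with $r_{ab}-r_{ba}=\frac12(h_a-h_b)$ for some odd $h$. Give each edge $\{a,b\}$ the length $r_{ab}+r_{ba}$, and let $\operatorname{dist}$ be the shortest-path distance on $\mathbb A$. Suppose that sets $B_a\subseteq\mathbb A$ and a number $\chi\ge0$ satisfy
$$a\in B_a,\qquad B_{-a}=-B_a,\qquad \operatorname{dist}(B_a,-B_a)\ge\chi\qquad(a\in\mathbb A).$$
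Then
$$\langle w,r\rangle\ge\frac{\chi}{2n}\sum_a\sum_{b\in B_a}w_{ab}.$$

*Proof.* For odd $z$, put $K(z)=\sum_{a,b}w_{ab}(z_a-z_b)_+$. The sets $\{z>t\}$ with $t>0$ are consistent, and $\{z>t\}^*=\{z\ge-t\}$. By Lemma 3.2,
$$K(z)=2\int_0^\infty\kappa(\{z>t\})\,dt\ge2D_az_a.$$

Fix $a$, and obtain $z'$ from $z$ by setting $z'_a=M=-z'_{-a}$ with $M$ large. For $b\ne\pm a$, the positive parts belonging to $(a,b)$ and $(-b,-a)$ each increase by $M-\max\{z_a,z_b\}$. The one belonging to $(a,-a)$ increases by at most $2M$. No other term increases. Thus
$$2MD_a\le K(z')\le K(z)+\sum_bw_{ab}(2M-z_a-z_b),$$
which gives
$$K(z)\ge\sum_bw_{ab}(z_a+z_b)\qquad\text{for every }a.\tag{3}$$

Now define
$$g^a_b=\min\{\chi,\operatorname{dist}(b,-B_a)\}-\min\{\chi,\operatorname{dist}(b,B_a)\}.$$
Each $g^a$ is odd and 2-Lipschitz for $\operatorname{dist}$. It equals $\chi$ on $B_a$ and is at least $-\chi$ everywhere. Also, $g^{-a}=-g^a$.

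Since $r\ge0$, we have $|h_b-h_{b'}|\le2(r_{bb'}+r_{b'b})$. The identity $(s+t)_++(s-t)_+=s+\max\{|s|,|t|\}$ therefore yields
$$K(h+g^a)+K(h-g^a)\le4\langle w,r\rangle.$$
Sum over $a=1,\dots,n$ and apply (3):
$$4n\langle w,r\rangle\ge\sum_{a\in\mathbb A}K(h+g^a)\ge\sum_{a,b}w_{ab}(h_a+h_b+\chi+g^a_b).$$
The terms in $h$ cancel because $w_{ab}=w_{-b,-a}$. Finally, $\chi+g^a_b$ is nonnegative and equals $2\chi$ for $b\in B_a$. ∎

## 4 Rounding SDP-RLT Solutions

In this section, we introduce two roundings and estimate their probabilities $P_{ab}$.

Fix a feasible SDP-RLT solution $(y,Y)$ and put $\sigma=s(y,Y)$. Since $Y\succeq0$ and $Y_{ii}\le1$, there are unit vectors $u_1,\dots,u_n\in\mathbb R^{n+1}$ with $u_i^Tu_j=Y_{ij}$ for $i\ne j$. Put $u_{-i}=-u_i$, and let $\theta_{ab}$ be the angle between $u_a$ and $u_b$.

For a scale $N>0$, set $\beta_a=Ny_a$ and $d_{ab}=\frac N2(1-Y_{ab})$. Then
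$$N\sigma_{ab}=\tfrac12d_{ab}+\tfrac14(\beta_a-\beta_b),\qquad|\beta_a-\beta_b|\le2d_{ab},\tag{4}$$
where the inequality follows from $\sigma_{ab},\sigma_{ba}\ge0$. Moreover,
$$d_{ab}=N\sin^2(\theta_{ab}/2)\quad(b\ne\pm a),\qquad d_{a,-a}\ge N/2.\tag{5}$$

### 4.1 Two Roundings

Both roundings have a parameter $\eta\in(0,1]$, and both produce a complete set almost surely.

**Gaussian rounding.** Draw a standard Gaussian vector $g$, and let
$$a\in S\iff g^Tu_a+\sqrt{\pi/2}\,\eta\beta_a>0.$$
For this rounding, put $G(t)=\mathbb E\,|\sqrt{\pi/2}\,g_1+t|$.

**Phase rounding.** Fix a two-dimensional subspace $\Pi$, and choose orthonormal coordinates whose first two axes span it. With independent standard complex Gaussians $\zeta_j$, define
$$Z(v)=\zeta_0(v_1+iv_2)+\sum_{j\ge3}\zeta_jv_j.$$
Taking arguments in $(-\pi,\pi]$, let
$$a\in S\iff|\arg Z(u_a)|<\alpha_a,\qquad\alpha_a=\tfrac\pi2(1+\eta\beta_a).$$
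Along a unit-speed great circle arc $v$, the number $\omega=v_1v_2'-v_2v_1'\in[-1,1]$ is constant. We set $\omega=0$ for an arc of length zero. For this rounding, associate with the arc the function
$$G(t)=\tfrac12\Big(\sqrt{1+2\omega t+t^2}+\sqrt{1-2\omega t+t^2}\Big)\le\sqrt{1+t^2}.\tag{6}$$

In both cases $G$ is even, convex and 1-Lipschitz, with $G(0)=1$. For a pair $(a,b)$, we use the shortest arc from $u_a$ to $u_b$.

**Lemma 4.1.** Let $0<\theta=\theta_{ab}<\pi$ and $t=\pi\eta(\beta_a-\beta_b)/(2\theta)$. Both roundings satisfy
$$P_{ab}\le\frac{\theta}{2\pi}\big(t+G(t)\big).$$

*Proof.* For Gaussian rounding, divide the arc into $k$ equal pieces and interpolate $\beta$ linearly. If $a\in S$ and $b\notin S$, the tested quantity has endpoint values $U>0\ge U'$ on some piece.

On each piece, the variables $(U+U')/2$ and $U-U'$ are independent. The first has density at most $1/(\sqrt{2\pi}\cos\frac{\theta}{2k})$, and the event $U>0\ge U'$ confines it to an interval of length $(U-U')_+$. Summing over the pieces and letting $k\to\infty$ gives
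$$P_{ab}\le\frac1{\sqrt{2\pi}}\,\mathbb E\Big(\theta g_1+\sqrt{\pi/2}\,\eta(\beta_a-\beta_b)\Big)_+=\frac\theta{2\pi}\big(t+G(t)\big).$$

For phase rounding, let $v(s)$, $0\le s\le\theta$, be the arc. Since $\mathbb E\,Z(v')\overline{Z(v)}=i\omega$, for each $s$ we can write
$$Z(v')=i\omega Z(v)+\sqrt{1-\omega^2}\,Z',$$
where $Z'$ is a standard complex Gaussian independent of $Z(v)$. Hence
$$\xi(s):=\operatorname{Im}\frac{Z(v')}{Z(v)}=\omega+\sqrt{1-\omega^2}\,\xi_0,\qquad\xi_0=\operatorname{Im}\frac{Z'}{Z(v)}.$$
The ratio $Z'/Z(v)$ has density $\pi^{-1}(1+|z|^2)^{-2}$, so $\xi_0$ has density $\frac12(1+x^2)^{-3/2}$. Integration gives $\mathbb E|\xi_0+t|=\sqrt{1+t^2}$, and therefore
$$\mathbb E|t\pm\xi(s)|=\sqrt{1\pm2\omega t+t^2}.$$

Almost surely $\xi(0)\ne0$, so $Z(v(s))=Z(v(0))\cos s+Z(v'(0))\sin s$ never vanishes. Its argument changes along the arc by $\varphi=\int_0^\theta\xi(s)\,ds$. The law of $Z$ is invariant under a common phase rotation, so $\psi=\arg Z(u_a)$ is uniform and independent of $\varphi$.

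If $a\in S$ and $b\notin S$, then $|\psi|<\alpha_a$ and $|\psi+\varphi|\ge\alpha_b$. Since $\alpha_a-\alpha_b=\theta t$, this confines $\psi$ to two intervals of total length $(\theta t+\varphi)_++(\theta t-\varphi)_+$. By Jensen's inequality,
$$P_{ab}\le\frac1{2\pi}\int_0^\theta\mathbb E\big[(t+\xi(s))_++(t-\xi(s))_+\big]\,ds=\frac\theta{2\pi}\big(t+G(t)\big).\qquad∎$$

**Corollary 4.1.** Let $b\ne\pm a$ and $\theta_{ab}<\pi$. Suppose $d_{ab}\ge m\theta_{ab}^2/\pi^2$ for some $m>0$, and put $\rho=m\theta_{ab}/\pi$. Then
$$P_{ab}\le N\sigma_{ab}+\frac{\rho}{2m}\big(G(\eta\rho)-\eta\rho\big),\tag{7}$$
$$d_{ab}-P_{ab}-P_{ba}\ge\frac1m\big(\rho^2-\rho G(\eta\rho)\big).\tag{8}$$

*Proof.* If $\theta_{ab}=0$, then $d_{ab}=0$, $\beta_a=\beta_b$ and $P_{ab}=P_{ba}=0$.

Otherwise put $t_1=\pi\eta d_{ab}/\theta_{ab}$. By (4), $t_1\ge\max\{|t|,\eta\rho\}$ and $\eta N\sigma_{ab}=\frac\rho{2m}(t+t_1)$. Lemma 4.1 gives
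$$P_{ab}-\eta N\sigma_{ab}\le\frac\rho{2m}\big(G(t_1)-t_1\big),\qquad d_{ab}-P_{ab}-P_{ba}\ge\frac\rho m\Big(\frac{t_1}\eta-G(t_1)\Big).$$
Since $G$ is 1-Lipschitz and $\eta\le1$, both inequalities remain valid with $\eta\rho$ in place of $t_1$. ∎

### 4.2 Scalar Estimates

**Lemma 4.2.** Take $\eta=\frac13$ for Gaussian rounding and $\eta=\frac12$ for phase rounding. For $\rho\ge0$, put
$$\Psi(\rho)=1+\rho^2-\rho G(\eta\rho).$$

1. In both cases, $\rho\,(G(\eta\rho)-\eta\rho)\le1$.
2. For Gaussian rounding, $\Psi(\rho)\ge\frac{12}{25}(1+\rho^2)$.
3. For phase rounding, $\Psi(\rho)\ge\frac8{19}(1+\rho^2)$.
4. For phase rounding, $\Psi(\rho)\ge\frac23\rho+\frac13\rho|\omega|+\frac7{15}(\rho-1)^2$.

*Proof.* All statements hold at $\rho=0$, so let $\rho>0$.

*Part 1.* For phase rounding, use (6) and $\sqrt{1+t^2}-t\le1/(2t)$.

For Gaussian rounding, put $H(s)=\mathbb E(g_1-s)_+$. Then $t(G(t)-t)=\pi sH(s)$ with $s=t\sqrt{2/\pi}$. The function $H$ is log-concave, with $H(0.6)=0.16867\ldots$ and $H'(0.6)=-0.27425\ldots$. Let $k=-H'(0.6)/H(0.6)$. The tangent to $\ln H$ at $0.6$ gives
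$$sH(s)\le H(0.6)\exp(0.6k-1)/k<0.102<\frac1{3\pi}.$$
Taking $t=\rho/3$ proves the claim.

*Part 2.* For $\rho\ge2$, part 1 gives $\rho G(\rho/3)\le1+\rho^2/3\le\frac{13}{25}(1+\rho^2)$.

Since $G''\le2/\pi$, we also have $\rho G(\rho/3)\le\rho+\rho^3/28$. For $\rho\le2$, use $\rho^3\le4\rho^2-5\rho+2$ to obtain
$$\tfrac{13}{25}(1+\rho^2)-\rho G(\rho/3)\ge\frac{264\rho^2-575\rho+314}{700}.$$
This quadratic has negative discriminant and is therefore positive.

*Part 3.* We have $\rho\sqrt{1+\rho^2/4}\le(1+\rho^2)/\sqrt3$, since squaring reduces this to $(1-\rho^2/2)^2\ge0$. Also, $1-1/\sqrt3>8/19$.

*Part 4.* Put $t=\rho/2$, $\nu=1-|\omega|$ and $B=3t(1+t)/(2+5t)$. Tangent bounds for the square root give
$$\sqrt{(1+t)^2-2t\nu}\le1+t-\frac{t\nu}{1+t},$$
$$\sqrt{(1-t)^2+2t\nu}\le1-t+\frac{(1-t-B)^2}{2B}+\frac{t\nu}B.$$
Averaging them yields
$$G(t)\le1+\frac\nu3+\frac{(1-4t^2)^2}{3t(1+t)(2+5t)}\le1+\frac\nu3+\frac{4(1-2t)^2}{15t},$$
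where we used $5(1+2t)^2\le4(1+t)(2+5t)$. Thus $\rho G(\rho/2)\le\rho+\frac13\rho\nu+\frac8{15}(\rho-1)^2$, which is the claim. ∎

## 5 Bounds in Every Dimension

In this section, we prove the lower bounds in parts 1 and 2 of Theorem 1.1.

### 5.1 General Instances

**Proposition 5.1.** Every weight $w$ and every feasible SDP-RLT solution satisfy $\tau(w)\le\max\{n,4\}\langle w,\sigma\rangle$. Hence $\gamma_n\ge1/\max\{n,4\}$.

*Proof.* Use phase rounding with any plane, $\eta=1$ and $N=\frac12\max\{n,4\}$. Since $P_{aa}=0$, consider $b\ne a$.

If $d_{ab}\ge1$, uniformity of the phases and (4) give
$$P_{ab}\le\tfrac12\min\{(1+\beta_a)_+,(1-\beta_b)_+\}\le\big(\tfrac12+\tfrac14(\beta_a-\beta_b)\big)_+\le N\sigma_{ab}.$$

If $d_{ab}<1$, then (5) gives $b\ne-a$ and $\theta_{ab}<\pi/2$. Hence $d_{ab}\ge2N\theta_{ab}^2/\pi^2$. By (6) and (7) with $m=2N$, we have $P_{ab}\le N\sigma_{ab}+1/(8N)$.

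Corollary 3.1 now gives $N\langle w,\sigma\rangle\ge\frac12\tau(w)$. The bound on $\gamma_n$ follows from Lemma 2.1. ∎

**Corollary 5.1.** For any instance and any weight $w$ as in Lemma 2.1,
$$\ell_R^*=\ell^*\iff\ell_R^*=\ell_{RS}^*\iff\tau(w)=0.$$

*Proof.* The first condition implies the second. The second implies the third by Proposition 5.1, and the third implies the first by Lemma 2.1. ∎

### 5.2 Symmetric Instances

**Proposition 5.2.** For every $n$, $\gamma_n^{\rm sym}\ge\gamma:=n\sin^2(\pi/2n)$.

*Proof.* If $c=-\frac12Qe$, the lifted objective is $\frac18\langle Q,Y\rangle$ up to a constant. The RLT constraints imply $|Y_{ij}|\le1$, and they admit every such symmetric $Y$ with $y=0$. With $\epsilon_{ij}=\operatorname{sign}Q_{ij}$, the objective minus $\ell_R^*$ is therefore
$$\tfrac18\sum_{Q_{ij}\ne0}|Q_{ij}|\,(1+\epsilon_{ij}Y_{ij}).\tag{9}$$

The SDP-RLT optimum is attained with $y=0$ at an extreme point $Y$ of $\{Y\succeq0:Y_{ii}\le1\}$. If $Y$ has rank at most one, the relaxation is exact and we are done.

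Otherwise at least three diagonal entries equal 1, by the standard rank argument [17]. Indeed, write $Y=UU^T$ with $U$ of full column rank. With at most two such entries, some symmetric $M\ne0$ would make $U(I\pm tM)U^T$ feasible for small $t$. Thus $n\ge3$ and $\gamma\le\frac34$.

Call an index $i$ *small* if $Y_{ii}<2\gamma-1$. There are no small indices for $n=3$, since the diagonal is then all ones. There are none for $n\ge5$, since then $\gamma<\frac12$. For $n=4$, we have $\gamma=2-\sqrt2$ and $2\gamma-1=(1-\gamma)^2$. A small index $i$ therefore satisfies $|Y_{ij}|\le1-\gamma$ for all $j$.

Call a term of (9) *cheap* if $i\ne j$, neither index is small, and $1+\epsilon_{ij}Y_{ij}<2\gamma$. Let $z$ be any vector that is $0$ at small indices and $\pm1$ elsewhere. Every term that is not cheap satisfies
$$\gamma(1+\epsilon_{ij}z_iz_j)\le1+\epsilon_{ij}Y_{ij}.\tag{10}$$
Indeed, if an index is small, the left side is $\gamma\le1-|Y_{ij}|$. For any other diagonal term with $\epsilon_{ii}=-1$, the left side is zero. In all remaining cases the right side is at least $2\gamma$.

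For a cheap term, put $a=i$ and $b=-\epsilon_{ij}j$. Then, identically,
$$1+\epsilon_{ij}Y_{ij}=s_{ab}+s_{ba}+s_{-a,-b}+s_{-b,-a}.$$
The cheap terms thus sum to $\langle w,s\rangle$ for a weight $w$. On its support, $\sigma_{ab}=\frac12\sin^2(\theta_{ab}/2)$ and $\theta_{ab}<2\pi/3\le\pi-\pi/n$.

Since $y=0$, Gaussian rounding gives $P_{ab}\le\theta_{ab}/(2\pi)$. Take $N=2/(\pi\sin(\pi/n))$. The function $\frac\theta{2\pi}-\frac N2\sin^2\frac\theta2$ vanishes at zero and has derivative
$$\frac1{2\pi}\Big(1-\frac{\sin\theta}{\sin(\pi/n)}\Big).$$
Its maximum on $[0,\pi-\pi/n]$ is attained at $\pi/n$ and equals $\delta=(1-N\gamma)/(2n)\ge0$. Corollary 3.1 gives $\langle w,\sigma\rangle\ge\gamma\tau(w)$.

Choose the signs of $z$ according to an optimal set for $w$. The cheap terms then sum to $\tau(w)$ at $zz^T$. Adding the other terms by (10) shows that $x=(z+e)/2$ satisfies $\gamma(q(x)-\ell_R^*)\le\ell_{RS}^*-\ell_R^*$. ∎

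## 6 The Asymptotic Constant

In this section, we prove the lower bound in part 3 of Theorem 1.1. Gaussian rounding suffices unless most of the vectors $u_a$ are spread along a curve close to a great circle. In that case we use phase rounding, with $\Pi$ the plane of that circle.

Throughout, $n$ is sufficiently large, and
$$\vartheta=\sqrt{\frac{\ln n}n},\qquad m=\frac n{1-4\vartheta/\pi},\qquad N=\frac{m\vartheta^2}{\pi^2\sin^2(\vartheta/2)}=\frac{4n}{\pi^2}\big(1+O(\vartheta)\big).$$
Put $B_a=\{b:\theta_{ab}\le\vartheta\}$. A pair $(a,b)$ is *short* if $b\in B_a$, and *long* otherwise.

### 6.1 Chains and the Choice of a Plane

A *chain* is a sequence $a_0,\dots,a_k$ of literals such that consecutive pairs are short, the indices $|a_0|,\dots,|a_{k-1}|$ are distinct, and $\theta_{a_0a_k}\ge\pi-2\vartheta$. There are finitely many chains.

A chain defines a curve $v:[0,p]\to\mathbb R^{n+1}$ on the unit sphere. The curve follows each arc from $u_{a_j}$ to $u_{a_{j+1}}$ at constant speed in time $1/m$. It then follows a closing arc from $u_{a_k}$ to $-u_{a_0}$ at speed $\pi$. Thus
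$$p\le k/m+2\vartheta/\pi<1.$$
Extend the curve by $v(t+p)=-v(t)$, and put $\rho(t)=\|\dot v(t)\|/\pi$. Define
$$L=\int_0^p\rho\,dt,\qquad\Gamma=\int_0^p(\rho-1)^2dt,\qquad\Delta=\int_0^p(1+\rho^2)\,dt-2.$$
Since the curve joins antipodal points, $L\ge1$ and $\Delta=2(L-1)+\Gamma\ge\Gamma$. Given a plane $\Pi$, also put
$$A=\int_0^p\rho\,|\omega|\,dt.$$

**Lemma 6.1.** Suppose the least value $\Delta_0$ of $\Delta$ over all chains is below $\frac1{12}$. Then there is a plane $\Pi$ such that every chain with $\Delta\le\frac38$ satisfies
$$1-A\le\Delta+\tfrac25\Gamma+\vartheta.$$

*Proof.* **Step 1: the plane.** Take a chain attaining $\Delta_0$, with parameters $k_0,p_0$, and put $\varepsilon=1-p_0$. Its curve has a Fourier expansion
$$\sum_{j\ge1\text{ odd}}\big(c_j\cos(j\pi t/p_0)+c_j'\sin(j\pi t/p_0)\big).$$
With $\mu_j=\frac12(\|c_j\|^2+\|c_j'\|^2)$, Parseval's identity gives $\sum\mu_j=1$ and
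$$\sum(j^2-1)\mu_j=p_0\int_0^{p_0}\rho^2dt-1=p_0\Delta_0-\varepsilon^2.$$
Hence $\varepsilon^2\le p_0\Delta_0\le(1-\varepsilon)/12$, so $\varepsilon\le\frac14$.

Let $\Pi$ contain $c_1$ and $c_1'$. The sum of $(j^2-1)^{-1}$ over odd $j\ge3$ is $\frac14$. By Cauchy–Schwarz, every point of this curve has squared distance from $\Pi$ at most
$$\Big(\sum_{j\ge3}\sqrt{2\mu_j}\Big)^2\le\tfrac12(p_0\Delta_0-\varepsilon^2)\le\tfrac1{24}.$$

Define the *latitude* $\lambda(u)=\arcsin\operatorname{dist}(u,\Pi)$, where the distance is Euclidean. It is even and 1-Lipschitz on the sphere. Put
$$\lambda_0=\arcsin\sqrt{\tfrac12(p_0\Delta_0-\varepsilon^2)}+\vartheta.$$
For large $n$,
$$\lambda_0\le0.21,\qquad\sin^2\lambda_0\le\tfrac12(p_0\Delta_0-\varepsilon^2)+\vartheta.\tag{11}$$

**Step 2: other chains spend little time at high latitude.** Consider any chain with $\Delta\le\frac38$. If one of its short arcs starts at one of the $k_0$ indices of the minimizing chain, that arc stays at latitude at most $\lambda_0$. The other arcs, including the closing arc, take total time at most
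$$\frac{n-k_0}m+\frac{2\vartheta}\pi=1-\frac{k_0}m-\frac{2\vartheta}\pi\le\varepsilon.$$
Let $\pi l$ be the length travelled above latitude $\lambda_0$ during $[0,p]$. Cauchy–Schwarz gives
$$l\le\varepsilon+\sqrt{\varepsilon\Gamma}\le\tfrac14+\tfrac12\sqrt\Gamma<0.56.\tag{12}$$

Parametrize the curve by arc length, and put $f=(\lambda-\lambda_0)_+$. This function is 1-Lipschitz with period $\pi L$. It is positive on a set of measure $\pi l<\pi L$ in each period. Each interval on which it is positive has length at most $\pi l$. Hence $f\le\pi l/2<0.88$, and Wirtinger's inequality gives $\int f^2\le l^2\int f'^2$ over a period. For $l>0$, it follows that
$$\int f\sqrt{1-f'^2}\le\int_{\{f>0\}}\Big(\frac{f^2}{2l}+\frac l2(1-f'^2)\Big)\le\frac{\pi l^2}2.\tag{13}$$
The resulting bound also holds for $l=0$.

**Step 3: a bound on $A$.** The latitude stays below $1.09<\pi/2$. We can therefore write $v_1+iv_2=\cos\lambda\,\exp(i\phi)$ with a Lipschitz function $\phi$. Over an interval of length $\pi L$,
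$$\int|\phi'|\ge\pi,\qquad\pi A=\int\cos^2\lambda\,|\phi'|.$$
Unit speed also gives $\cos\lambda\,|\phi'|\le\sqrt{1-\lambda'^2}$ almost everywhere. Consequently,
$$1-A\le\sin^2\lambda_0+\frac1\pi\int\frac{\cos^2\lambda_0-\cos^2(\lambda_0+f)}{\cos(\lambda_0+f)}\sqrt{1-f'^2}.$$

The fraction equals $\sin f\,\sin(2\lambda_0+f)/\cos(\lambda_0+f)$, which is nondecreasing in $\lambda_0$ in our range. It is thus at most
$$J(f)=\frac{\cos^2(0.21)}{\cos(0.21+f)}-\cos(0.21+f).$$
The function $J$ is convex, with $J(0)=0$, $J(0.74)<1.07$ and $J(0.88)<1.61$. Hence $J(f)\le\frac{16}{11}f$ on $[0,0.74]$ and $J(f)\le2f$ on $[0,0.88]$.

Suppose first that $l\le0.47$, so that $f\le0.74$. By (11)–(13), the bound $\varepsilon^2\le p_0\Delta_0$, and Cauchy–Schwarz,
$$\begin{aligned}1-A-\vartheta&\le\tfrac8{11}\big(p_0\Delta_0-\varepsilon^2+l^2\big)\\&\le\tfrac8{11}\big(\sqrt{p_0\Delta_0}+\sqrt{\varepsilon\Gamma}\big)^2\\&\le\tfrac8{11}\big(p_0+\tfrac52\varepsilon\big)\big(\Delta_0+\tfrac25\Gamma\big)\ \le\ \Delta+\tfrac25\Gamma.\end{aligned}$$
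The last step uses $p_0+\frac52\varepsilon=1+\frac32\varepsilon\le\frac{11}8$.

Suppose next that $l>0.47$. Then (11)–(13) give
$$1-A-\vartheta\le\tfrac1{24}+l^2\le\tfrac{28}5\big(l-\tfrac14\big)^2\le\tfrac75\Gamma\le\Delta+\tfrac25\Gamma.$$
The second inequality holds at $l=0.47$, and the difference between its sides increases from there. ∎

**Corollary 6.1.** One of the two roundings, with $\eta$ as in Lemma 4.2, satisfies
$$\int_0^p\Psi(\rho)\,dt\ge1-\vartheta/3\qquad\text{for every chain.}$$

*Proof.* If no chain has $\Delta<\frac1{12}$, use Gaussian rounding. Part 2 of Lemma 4.2 gives $\int\Psi\ge\frac{12}{25}(2+\Delta)\ge1$.

Otherwise use phase rounding with the plane of Lemma 6.1. If $\Delta\ge\frac38$, part 3 gives $\int\Psi\ge\frac8{19}(2+\Delta)\ge1$. For the other chains, part 4 and Lemma 6.1 give
$$\int\Psi\ge\tfrac23L+\tfrac13A+\tfrac7{15}\Gamma=1+\tfrac13\Big(\Delta+\tfrac25\Gamma-(1-A)\Big)\ge1-\vartheta/3.\qquad∎$$

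### 6.2 The Lower Bound

**Proposition 6.1.** For sufficiently large $n$, every weight $w$ and every feasible SDP-RLT solution satisfy
$$N\langle w,\sigma\rangle\ge(1-2/n)\,\tau(w).$$
Hence $\gamma_n\ge\frac{\pi^2}{4n}(1-O(\vartheta))$.

*Proof.* By Lemma 3.1, we may assume that $w$ is critical. Take the rounding of Corollary 6.1 and define
$$r_{ab}=N\sigma_{ab}-P_{ab}+\frac{\mathbf 1[b\in B_a]}{2m}+\frac1{n^2}.$$
Then $r_{ab}=r_{-b,-a}$. Also, $r_{ab}-r_{ba}=\frac12(h_a-h_b)$ for the odd vector $h_a=\beta_a+1-2\Pr[a\in S]$. Clearly $r_{aa}\ge0$. We verify the other hypotheses of Proposition 3.1.

*Short pairs.* For $b\in B_a\setminus\{a\}$, the choice of $N$ gives $d_{ab}\ge m\theta_{ab}^2/\pi^2$, because $\sin(\theta/2)/\theta$ decreases. By (7) and part 1 of Lemma 4.2, $r_{ab}\ge0$. By (8),
$$r_{ab}+r_{ba}\ge\frac1m\Psi(m\theta_{ab}/\pi).\tag{14}$$

*Long pairs.* By (5), $d:=d_{ab}\ge(\ln n)/\pi^2\ge4$. If $\beta_a-\beta_b\ge-d$, then $N\sigma_{ab}\ge d/4\ge1\ge P_{ab}$.

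Otherwise $\beta_a<-d/2$ or $\beta_b>d/2$. Then $P_{ab}=0$ for phase rounding. For Gaussian rounding, $P_{ab}\le\exp(-\pi d^2/144)\le n^{-2}$ for large $n$. In every case $r_{ab}\ge0$. Moreover, $r_{ab}+r_{ba}\ge d-1\ge1$.

*Distances.* Consider a simple path from $B_a$ to $-B_a$. If it uses a long pair, its length is at least 1.

Otherwise it contains a chain. Indeed, if it visits two opposite literals, a subpath with fewest edges joining such a pair is a chain. If it does not, the whole path is a chain.

The closing arc of this chain takes time at most $2\vartheta/\pi$, and on it $\Psi=2-G(\eta)\le1$. By (14) and Corollary 6.1, the path has length at least
$$1-\frac\vartheta3-\frac{2\vartheta}\pi\ge1-\frac{4\vartheta}\pi=\frac nm.$$

Proposition 3.1 with $\chi=n/m$ now gives
$$\langle w,r\rangle\ge\frac1{2m}\sum_a\sum_{b\in B_a}w_{ab}.$$
This cancels the indicator term in $r$. By (1) and (2),
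$$N\langle w,\sigma\rangle\ge\langle w,P\rangle-\frac1{n^2}\sum_{a,b}w_{ab}\ge\Big(1-\frac2n\Big)\tau(w).$$
Lemma 2.1 gives the bound on $\gamma_n$. ∎

## 7 Example and Discussion

In this section, we give the matching upper bound and record some consequences.

### 7.1 An Extremal Example

**Example 7.1.** For $n\ge3$, consider the symmetric instance whose objective, up to a constant and in the variables $y=2x-e$, is
$$\sum_{i=1}^{n-1}(1-y_iy_{i+1})+(1+y_ny_1).$$
The RLT bound of this function is 0. The function is multilinear, so its minimum is attained at a vertex. At a vertex an odd number of terms equal 2, and the minimum is 2.

The point $y=0$, $Y_{ij}=\cos((i-j)\pi/n)$ is SDP-RLT feasible and has value $2n\sin^2(\pi/2n)$. Therefore
$$\gamma_n\le\gamma_n^{\rm sym}\le n\sin^2\frac\pi{2n}\le\frac{\pi^2}{4n}.$$

For $n\le2$, we have $n\sin^2(\pi/2n)=1$, so the upper bound holds by definition. Together with Propositions 5.1, 5.2 and 6.1, this proves Theorem 1.1.

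### 7.2 Discussion

The two relaxation values determine an interval containing the optimal value:
$$\ell_{RS}^*\le\ell^*\le\ell_R^*+\gamma_n^{-1}(\ell_{RS}^*-\ell_R^*).$$
Comparing support functions gives the equivalent inclusion
$$\mathcal F_{RS}\subseteq\gamma_n\operatorname{conv}\{(x,xx^T):0\le x\le e\}+(1-\gamma_n)\mathcal F_R.$$

The number $\tau(w)$ is the least weight of violated clauses in a formula consisting of implications $a\Rightarrow b$. Proposition 6.1 and Example 7.1 thus show that the basic semidefinite relaxation of weighted minimum 2-CNF deletion has integrality gap $(4/\pi^2+o(1))n$.

The complexity of recognizing exact relaxations was raised in [18]. By Corollary 5.1, RLT exactness can be decided by one linear program and one 2-satisfiability test, as in the binary case [13]. In contrast, symmetric instances with zero diagonal reproduce the standard maximum cut relaxation. Recognizing SDP-RLT exactness is therefore NP-hard by [5].

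## 8 Concluding Remarks

We determined the worst-case fraction of the RLT gap closed by the semidefinite constraint, exactly for symmetric instances and asymptotically for general instances. Cycles attain the exact value in the first case and the asymptotic value in the second.

The exact value of $\gamma_n$ for a given $n\ge3$ remains open. We conjecture that it is also $n\sin^2(\pi/2n)$. The argument of Section 6 does not prove this, because separating short and long pairs costs a factor $1-O(\vartheta)$.
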